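# The Limits of Label Merging for One-inclusion Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon and Szörényi bounded the density of one-inclusion hypergraphs by an induction that merges two labels in one coordinate. The bound obtained is the depth of the recursion. We determine how small this depth can be made when all merges are chosen freely and adaptively. Consider families with labels in $\{0,\dots,k\}$, arbitrarily many coordinates, and DS-dimension at most $d$. The worst case is $1$ for $d=1$, and it is
$$(d-2)\log_2 k+\Theta\big(\sqrt{\log k}\big)$$
for every fixed $d\ge2$. The density itself is at most $d$, by a recent algebraic argument. Thus, already for $d=2$, no choice of merges bounds the depth by a function of $d$.

*Key words:* combinatorial problems, one-inclusion hypergraph, DS-dimension, GP-dimension, lower bound

## 1. Introduction

The mistake bound of the one-inclusion prediction strategy [7, 12] is governed by the density of a hypergraph induced by the function class. Simon and Szörényi [13] bounded this density by the GP-dimension of Haussler and Long [8], and hence by the pseudo-dimension and the graph-dimension. Their proof identifies the two largest labels in the last coordinate of a family $F$. This gives a quotient $F'$ and a family $F''$ that records the collisions. The dimension does not grow in $F'$, and it drops in $F''$.

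The parameter that characterizes multiclass learnability is now known to be the DS-dimension [5, 2]. The following was shown in 2026:

- Hanneke, Meng, Moran, and Shaeiri [6] proved a sharp Sauer inequality for the DS-dimension by linear algebra. They ask for a combinatorial proof, and they present one, due to Amiel, for dimension one.
- Pabbaraju [11] used their method to bound the density by the DS-dimension.

The induction of [13] is a natural candidate for a combinatorial proof of the density bound, because it has much unused freedom. Its counting inequalities hold for any two labels in any coordinate, and the choice can be made afresh in every branch. We call the smallest achievable recursion depth the *merge dimension*. It is the least parameter for which the induction works. With logarithms to base 2, we prove the following (Theorem 3.8):

- Families of DS-dimension one have merge dimension at most one.
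- For fixed $d\ge2$, the largest merge dimension of a family with $k+1$ labels, any number of coordinates, and DS-dimension at most $d$ is $(d-2)\log k+\Theta(\sqrt{\log k})$.
- If we bound the number $N$ of vectors instead of the number of labels, the answer for fixed $d\ge 2$ is $\Theta(\sqrt{\log N})$.

For comparison, the bound of [13] has worst case $d\log k+O(\log\log k)$ for fixed $d\geq 2$, even when the labels are ordered optimally in each coordinate (Section A). Adaptive merging therefore lowers the leading coefficient by exactly two.

These results concern the depth of the recursion. They do not exclude amortized arguments, or inductions that use further reductions.

Some ingredients come from earlier work. Our "guards" are variants of the Cantor class [4, 5], and one step in their analysis is the argument of Hou [9, Lemma 3.2]. Placing structures at random on nearly disjoint sets goes back to Nešetřil and Rödl [10]. Identifications of labels are studied for a different purpose by Chepoi and Maat [3], and freely chosen sequences of identifications underlie twin-width [1]. We know of no earlier study of the merge dimension.

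## 2. Definitions, Notations, and Observations

Let $[k]=\{0,\dots,k\}$. A *family* $F$ is a finite set of vectors over a finite set of coordinates. The entries are called *labels*. We write $F|_I$ for the projection to the coordinates in $I$, and $F_{-i}$ for the projection that omits $i$. The *slice* $F_{i,a}$ consists of the vectors with label $a$ at $i$, with that coordinate omitted.

The graph $G_F$ of [13] has
$$E(F)=\sum_i\big(|F|-|F_{-i}|\big)$$
edges. Its density $E(F)/|F|$ bounds that of the one-inclusion hypergraph.

Suppose that the labels in each coordinate are ordered. Then GP-dim$(F)$ is the largest size of a set $I$ of coordinates with levels $(t_i)_{i\in I}$ such that, for every $J\subseteq I$, some vector equals $t_i$ on $J$ and is below $t_i$ on $I\setminus J$. Replacing "below" by "above" gives GP-dim$'(F)$.

**Definition 2.1.** Two vectors are *neighbors in direction $i$* if they differ exactly at $i$. A *pseudo-cube* is a non-empty family in which every vector has a neighbor in every direction. Its dimension is its number of coordinates. The *DS-dimension* $\mathrm{DS}(F)$ is the largest dimension of a pseudo-cube contained in a projection of $F$.

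Passing to a subfamily or a projection does not increase the DS-dimension. Non-empty slices of pseudo-cubes are pseudo-cubes. Moreover, $\mathrm{DS}(F)\le1$ if and only if every projection to two coordinates, viewed as a bipartite graph, is a forest.

Put $\Phi(n,d)=\sum_{i\le d}\binom ni k^i$, which is at most $(enk/d)^d$ for $n\ge d\ge1$. Our upper bounds use two known results on families $F\subseteq[k]^n$ with $\mathrm{DS}(F)\le d$.

- **(F1)** The real functions on $F$ are spanned by the monomials that involve at most $d$ variables, each with degree at most $k$. In particular, $|F|\le\Phi(n,d)$. (See [6, Theorem 2.1 and its proof], and the Spanning Lemma in [11].)
- **(F2)** $E(F)\le d\,|F|$. (See [11, Theorem 1].)

**Definition 2.2.** A *merge* of two distinct labels $a,b$ in coordinate $i$ produces two families. The family $F'$ results from identifying $a$ with $b$ in coordinate $i$, and $F''=F_{i,a}\cap F_{i,b}$. The merge is *proper* if both labels occur at $i$. The *merge dimension* is given by $M(\emptyset)=-1$, by $M(F)=0$ if $|F|=1$, and otherwise by
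$$M(F)=\min_{\text{proper merges}}\ \max\{M(F'),\,M(F'')+1\}.$$

The recursion terminates because the number of pairs (coordinate, occurring label) decreases. Since $E(F)$ does not depend on the order of the labels, formulas (7) and (8) of [13] apply to every merge:
$$|F|=|F'|+|F''|,\qquad E(F)\le E(F')+E(F'')+|F''|.$$
Hence $E(F)\le M(F)\,|F|$ by induction.

Now let $D$ be any parameter with $D(\emptyset)\ge-1$ and $D\ge0$ on non-empty families. Suppose that every $F$ with $|F|\geq 2$ has a proper merge with
$$D(F')\le D(F),\qquad D(F'')\le D(F)-1.$$
Then $D\ge M$, again by induction. These two conditions are formulas (5) and (6) of [13]. So, for non-empty $F$ and all orders of the labels,
$$\mathrm{density}(G_F)\le M(F)\le\min\{\text{GP-dim}(F),\text{GP-dim}'(F)\}.$$

Renaming labels within a coordinate, or adding constant coordinates, does not change $M$. Also, $G\subseteq F$ implies $M(G)\le M(F)$. To see this, apply an optimal merge for $F$ to $G$ and use induction; if the merge is not proper for $G$, then $G'$ is a renaming of $G$.

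**Definition 2.3.** A *recoding* on a set $S$ of coordinates is a tuple $\varphi=(\varphi_i)_{i\in S}$ of maps from labels to labels. We put $\varphi(F)=\{(\varphi_i(f_i))_{i\in S}: f\in F\}$. The recoding *separates* a set $Y$ of labels at $i$ if $\varphi_i$ is not constant on $Y$.

For $|Y|\ge2$, a family $F$ is *$(Y,h)$-hard* if $M(\varphi(F))\ge h$ for every recoding of all its coordinates that separates $Y$ everywhere. In particular, this implies $M(F)\ge h$.

**Lemma 2.4.** *Let $F\ne\emptyset$, and let a recoding $\varphi$ on $S$ separate a finite set $Y$ at all coordinates of a non-empty set $U\subseteq S$. Then there are a recoding $\psi$ on $S$, a coordinate $i\in U$, and a partition of $Y$ into non-empty sets $A,B$ with $|B|\ge|Y|/2$, such that:*

1. *$\psi$ separates $Y$ at all coordinates of $U$, and $M(\psi(F))\le M(\varphi(F))$.*
2. *Let $X$ be a family on $S\setminus\{i\}$. If each vector of $X$ extends to a vector of $F|_S$ both by a label from $A$ and by a label from $B$, then $M(\psi(X))\le M(\varphi(F))-1$.*

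**Proof** Start with $H=\varphi(F)$ and repeatedly replace $H$ by $H'$ for an optimal merge. Once a single vector remains, continue with arbitrary merges until $Y$ is separated nowhere; these merges have $H''=\emptyset$. Throughout, $M(H)\le M(\varphi(F))$ and $M(H'')\le M(\varphi(F))-1$.

Stop just before the first merge after which $Y$ is no longer separated at some $i\in U$. Let $\psi$ be $\varphi$ followed by the merges made so far. Then $\psi_i$ takes exactly two values on $Y$, namely the labels about to be merged. Let $A$ and $B$ be their preimages in $Y$. For $X$ as in the statement, $\psi(X)\subseteq H''$. •

By induction on $r$, the lemma gives
$$M(\{0,1\}^r)\ge r. \tag{1}$$

**Lemma 2.5.** *Let $\delta\ge1$. Suppose that $\mathrm{DS}(F_{-i})\le\delta+1$ and that $\mathrm{DS}(F_{i,a})\le\delta$ for all labels $a$ except one label $t$. Then $\mathrm{DS}(F)\le\delta+1$.*

**Proof** A pseudo-cube of dimension $\delta+2$ in a projection of $F$ would have to use coordinate $i$. It would take a value $a\ne t$ there, and its slice at $a$ would have dimension $\delta+1$. •

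## 3. Main Results

### 3.1. A hard family of DS-dimension two

The following construction is the core of the lower bound.

**Lemma 3.1.** *For every sufficiently large $r$, there are a set $Y$ of labels and a $(Y,r)$-hard family $W$ with $\mathrm{DS}(W)\le2$. The numbers of vectors, labels, and coordinates of $W$ are $2^{O(r^2)}$.*

The family is built in layers. Each layer anticipates the first merge that unites $Y$ in some coordinate, and arranges for $F''$ to contain enough of a copy of the previous layer. "Guards" prevent this copy from being destroyed earlier. A cover by "color classes" of DS-dimension at most one keeps the DS-dimension at most two. The size bound depends on the number of colors growing by only a constant factor per layer.

**Proof** Put $q=4^r$, $K=2^{17r}$, and $n=2^{18r}$.

*Step 1: Colors.* For $0\le j\le r$, we define a set $C_j$ of colors with integer weights $w$. It contains $q+q^2$ new *guard colors*, each of weight $6r$. For $j\ge1$, it also contains the pairs
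$$(\kappa,\ell),\qquad \kappa\in C_{j-1},\quad 0\le\ell\le3w(\kappa).$$
The pair $(\kappa,0)$ has weight $w(\kappa)+1$. The pairs with $\ell\ge1$ are called the *slots* of $C_j$ and have weight 2.

The total weight of $C_j$ is at most eight times that of $C_{j-1}$, plus $12r\cdot16^r$. Hence $|C_j|\le2^{8r}$.

For a set $D\subseteq C_j$ of "lost" colors and a set $O$ of slots of $C_j$, define
$$D^O=\{\kappa\in C_{j-1}:\ (\kappa,0)\in D,\ \text{ or no slot }(\kappa,\ell)\text{ lies in }O\setminus D\}.$$
Starting from $D_j=D$, generate $D_{j-1},\dots,D_0$ by $D_{h-1}=D_h^{O_h}$. Here the $O_h$ are independent, uniformly random sets of slots of $C_h$. Let $\mathrm{risk}_j(D)$ be the probability that one of $D_j,\dots,D_0$ contains a guard color.

If $\mathrm{risk}_j(D)<1$, then $D$ contains no guard color. If in addition $j\ge1$, then $\mathrm{risk}_j(D)$ is the mean of $\mathrm{risk}_{j-1}(D^O)$ over $O$.

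We claim that
$$\mathrm{risk}_r(\emptyset)<2^{-r}. \tag{2}$$
Start from $D_r=\emptyset$. The events $\kappa\in D_h$, for $\kappa\in C_h$, depend on disjoint sets of coin tosses. So they are independent of each other and of $O_h$.

We show $\Pr[\kappa\in D_h]\le2^{-w(\kappa)}$ by downward induction on $h$. If this holds for $h$, then the slots of $C_h$ lie in $O_h\setminus D_h$ independently, each with probability at least $3/8$. So a color of weight $w$ in $C_{h-1}$ is lost with probability at most
$$2^{-w-1}+(5/8)^{3w}\le2^{-w-1}+4^{-w}\le2^{-w}.$$
Summing over the guard colors gives $\mathrm{risk}_r(\emptyset)\le(r+1)\cdot2\cdot16^r\cdot2^{-6r}<2^{-r}$.

Next, let $|Y|=K$ and $1\le j\le r$. There is a set $\Lambda_j$ of at most $5K$ injections from the slots of $C_j$ into $Y$ with the following property.

> (∗) If $\mathrm{risk}_j(D)<2^{-j}$ and $B\subseteq Y$ has size $K/2$, then some $\lambda\in\Lambda_j$ satisfies $\mathrm{risk}_{j-1}(D^O)<2^{-(j-1)}$ for $O=\lambda^{-1}(B)$.

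Indeed, for a uniformly random map $\lambda$, the set $\lambda^{-1}(B)$ is uniformly random. By Markov's inequality, the required bound holds with probability at least $1/2$. The map fails to be injective with probability at most $|C_j|^2/K\le1/4$. There are at most $4^K$ pairs $(D,B)$, and $4^K(3/4)^{5K}<1$. So the injective maps among $5K$ random maps have property (∗) with positive probability.

*Step 2: Guards.* Fix $u^1,\dots,u^q\in\{0,1\}^n$ that realize all $2^r$ patterns on every set of $r$ coordinates. Random vectors do so with positive probability, since $(2n)^r\exp(-q/2^r)<1$.

Let $P$ and $P'$ be disjoint sets of labels, and let $y_1,\dots,y_q$ be fixed distinct elements of $P'$. The *guard* $\Gamma(P,P')$ contains a vector $g(t,I,s)$ for every $t\in P$, every set $I$ of $r$ coordinates, and every $1\le s\le q$. Its entries are
$$g(t,I,s)_i=\begin{cases}t& i\in I,\ u^s_i=1,\\ y_s& i\in I,\ u^s_i=0,\\ z_{t,I}& i\notin I.\end{cases}$$
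The *padding labels* $z_{t,I}$ are new, and they are different for different guards. Guards have the following property.

> (∗∗) If $M(\psi(\Gamma(P,P')))<r$, then there are fewer than $r|P|$ coordinates at which $\psi$ separates $P$ but not $P'$.

Otherwise, the pigeonhole principle gives $t\in P$ and an $r$-set $I$ such that $\psi_i(y_1)=\dots=\psi_i(y_q)\ne\psi_i(t)$ for all $i\in I$. The images of the vectors $g(t,I,s)$ then form a Boolean cube on $I$ and are constant elsewhere. This contradicts (1).

*Step 3: The families.* We define families $W_0,\dots,W_r$ on the coordinates $1,\dots,n$. Each $W_j$ is the union of *color classes* $W_j[\kappa]$, $\kappa\in C_j$, which may overlap or be empty.

To define $W_j$, take new disjoint sets of labels $Y$ and $Q$, of sizes $K$ and $q$. We call $Y$ the *top set* of $W_j$. If $j\ge1$, take for each
$$c=(i,t,\lambda)\in\{1,\dots,n\}\times Y\times\Lambda_j$$
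a copy $W^c$ of $W_{j-1}$ on labels of its own, with top set $Y^c$. The family $W_j$ consists of three parts, of which only the first is present for $j=0$.

- (a) The guard $\Gamma(Y,Q)$. Its vector $g(t,I,s)$ gets the guard color $s$.
- (b) The guards $\Gamma(Q,Y^c)$, for all $c$. Their vectors $g(t,I,s)$ get the guard color $(t,s)$, one of $q^2$ further colors.
- (c) The *cone vectors*. For each $c=(i,t,\lambda)$, each $(\kappa,\ell)\in C_j$, and each $x\in W^c[\kappa]$, replace the $i$-th entry of $x$ by $t$ if $\ell=0$, and by $\lambda(\kappa,\ell)$ if $\ell\ge1$. The resulting vector gets the color $(\kappa,\ell)$.

There are $2^{O(r)}$ copies in each layer. A vector of a copy yields at most $K$ cone vectors, and the guards of one layer contribute $2^{O(r^2)}$ vectors and labels. Hence $W=W_r$ has the stated size.

*Step 4: The DS-dimension.* We show by induction on $j$ that the color classes of $W_j$ have DS-dimension at most 1, and that $\mathrm{DS}(W_j)\le2$.

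Project a color class to two coordinates. For a guard color, each padding label belongs to only one vector of the class, so it lies on no cycle. The other edges form a matching or a star, depending on the two bits of $u^s$.

For a color $(\kappa,\ell)$, consider the contribution of a copy $c=(i,t,\lambda)$. If $i$ is not one of the two coordinates, it is a forest on the labels of $W^c$. Otherwise, it is a star whose center lies in $Y$ and whose leaves are labels of $W^c$. Different copies have disjoint labels, so the union is a forest.

Now suppose that a projection of $W_j$ to three coordinates contains a pseudo-cube $\Pi$.

First, $\Pi$ contains no padding label of the guards in (a) and (b). The slice at such a label comes from the vectors $g(t,I,s)$ of one guard with $t$ and $I$ fixed. Each $y_s$ occurs in at most one of these vectors, so the slice is a forest.

Second, $\Pi$ contains no label from $Q$. Suppose that a point of $\Pi$ has such a label. Passing to a neighbor if necessary, we may assume that the point is not constant. It comes from a guard in (a) or (b), so it has the form $(a,a,b)$ up to order, where $\{a,b\}=\{t,y_s\}$. This pair of labels determines the guard, $t$, and $s$, and therefore the point. But the neighbor in the first direction also contains $a$ and $b$, so it would be the same point.

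Thus every point of $\Pi$ comes from a cone vector, or equals $(a,a,a)$ with $a\in Y$ or $a\in Y^c$ for some $c$. A cone vector has only one entry in $Y$. Hence $(a,a,a)$ with $a\in Y$ can have no neighbor in $\Pi$, and does not occur. For $j=0$, this is already a contradiction.

For $j\ge1$, each remaining point has at least two labels from one copy and none from any other. Neighbors therefore belong to the same copy, and we may assume that all of $\Pi$ belongs to one $c=(i,t,\lambda)$.

**Case 1:** $i$ is not among the three coordinates. Then $\Pi$ lies in a projection of $W^c$, because the points $(a,a,a)$ with $a\in Y^c$ come from part (a) of $W^c$. This contradicts the inductive hypothesis.

**Case 2:** $i$ is among the three coordinates. A point $(a,a,a)$ with $a\in Y^c$ has no neighbor in a direction other than $i$, because the cone vectors of $c$ have a label from $Y$ at $i$. So $\Pi$ comes from the cone vectors of $c$ alone. Since $\lambda$ is injective, each of their slices at $i$ with a label other than $t$ lies in a projection of a single color class of $W^c$. Lemma 2.5 with $\delta=1$ gives a contradiction.

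*Step 5: Hardness.* We prove the following by induction on $j$.

> Let $\mathrm{risk}_j(D)<2^{-j}$, and let $F$ be the union of the classes $W_j[\kappa]$ with $\kappa\notin D$. If a recoding $\varphi$ on a set $S$ separates the top set $Y$ at $2jrK$ or more coordinates, then $M(\varphi(F))\ge j$.

Since $D$ contains no guard color, $F$ contains parts (a) and (b). In particular $F\ne\emptyset$, which settles $j=0$.

Let $j\ge1$, and suppose that $M(\varphi(F))<j$. Apply Lemma 2.4, with $U$ the set of coordinates at which $\varphi$ separates $Y$, to obtain $\psi,i,A,B$. Choose $t\in A$ and $B_0\subseteq B$ with $|B_0|=K/2$. Choose $\lambda$ by (∗) for $D$ and $B_0$. Put $O=\lambda^{-1}(B_0)$ and $c=(i,t,\lambda)$.

We have $M(\psi(F))<r$, so (∗∗) applies to $\Gamma(Y,Q)$ and to $\Gamma(Q,Y^c)$. It follows that $\psi$ separates $Y^c$ at no fewer than
$$|U|-rK-rq-1\ge2(j-1)rK$$
coordinates of $S\setminus\{i\}$.

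Let $X$ be the union of the classes $W^c[\kappa]$ with $\kappa\notin D^O$, projected to $S\setminus\{i\}$. By the inductive hypothesis, $M(\psi(X))\ge j-1$. By the definition of $D^O$, each vector of $X$ extends to $F|_S$ both by $t\in A$ and by some $\lambda(\kappa,\ell)\in B$. Lemma 2.4 gives $M(\varphi(F))\ge j$, a contradiction.

Finally, take $j=r$ and $D=\emptyset$. By (2) and $n\ge2r^2K$, the family $W$ is $(Y,r)$-hard. •

### 3.2. Larger DS-dimension

We now reuse labels, at the cost of many coordinates. For $m\ge2$ and a prime $p>m$, take the coordinate set $\{1,\dots,m\}\times\mathbb Z_p$. A *line of slope $\sigma$* is a set $\{(x,\sigma x+\tau):1\le x\le m\}$. Two distinct lines share at most one point.

To *glue* families with $m$ coordinates, place one family on each line, fill all other coordinates with a single new label $*$, and take the union.

**Lemma 3.2.**

1. *Let $\delta\ge2$. If all placed families have DS-dimension at most $\delta$, then so does the glued family.*
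2. *Let $T$ be a non-empty finite set, and let a family $G_\theta$ be given for each $\theta\in T^m$. For large $p$, these families can be placed so that, for every map $\omega$ from the coordinates to $T$, some line $L$ carries $G_{\omega|_L}$.*

**Proof** Consider a pseudo-cube on a set $J$ of $\delta+1\ge3$ coordinates. Moving to neighbors, one coordinate at a time, we reach a point without $*$. Hence $J$ lies on a line $L$. Vectors from other lines have at least two entries $*$ on $J$, so they give no neighbors of points without $*$. The points without $*$ therefore form a pseudo-cube in a projection of the family on $L$, a contradiction.

For the second part, choose $\theta$ independently and uniformly for each of the $p^2$ lines. The failure probability is at most $|T|^{mp}(1-|T|^{-m})^{p^2}$, which tends to 0. •

**Corollary 3.3.** *Let $W$ and $r$ be as in Lemma 3.1, and let $Y$ be any finite set of at least two new labels. There is a $(Y,r)$-hard family of DS-dimension at most 2 that uses only $Y$, the labels of $W$, and one more label.*

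**Proof** Fix two labels $\alpha,\beta$ in the top set of $W$. Let $T$ be the set of ordered pairs of distinct labels from $Y$. For $\theta\in T^n$, obtain $G_\theta$ from $W$ by renaming $(\alpha,\beta)$ to $\theta_x$ in each coordinate $x$. Glue these families as in Lemma 3.2.

Given a recoding $\varphi$ that separates $Y$ everywhere, let $\omega(i)$ be a pair on which $\varphi_i$ is not constant. On the line supplied by Lemma 3.2, the recoding separates the renamed top set everywhere. So the image of the family on that line has merge dimension at least $r$. •

**Lemma 3.4.** *Let $|Y|=2^s$ and $\delta\ge2$. Let $V$ be $(Y,h)$-hard, with $h\geq 1$ and $\mathrm{DS}(V)\le\delta$. Then there is a $(Y,h+s)$-hard family of DS-dimension at most $\delta+1$ that uses only $Y$, the labels of $V$, and $s$ more labels.*

**Proof** We construct $V_0=V,V_1,\dots,V_s$. The family $V_j$ will be $(Y,h+j)$-hard, have DS-dimension at most $\delta+1$, and be a union of $2^j$ color classes of DS-dimension at most $\delta$.

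Suppose that $V_{j-1}$ has $m-1$ coordinates. For a position $1\le x\le m$, a label $t\in Y$, and an injection $\lambda$ from the colors into $Y$, define a *cone* as follows. Insert a new coordinate at position $x$, and extend each vector of color $\kappa$ once by $t$ and once by $\lambda(\kappa)$. Give these extensions the colors $(\kappa,0)$ and $(\kappa,1)$.

The new color classes have DS-dimension at most $\delta$. By Lemma 2.5, the cone has DS-dimension at most $\delta+1$.

For large $p$, assign triples $(x,t,\lambda)$ to the slopes so that every triple is used. Place the corresponding cone on each line, and let $V_j$ be the glued family. Lemma 3.2, applied to the whole family and to each color, gives both dimension bounds.

Let $\varphi$ separate $Y$ everywhere. Apply Lemma 2.4 with $U$ the set of all coordinates, obtaining $\psi,i,A,B$. Let $x$ be the first component of $i$, and choose $t\in A$. Since $|B|\ge2^{s-1}\ge2^{j-1}$, we can choose $\lambda$ with values in $B$.

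Some line through $i$ carries the cone of $(x,t,\lambda)$. Let $X$ be the copy of $V_{j-1}$ on the other points of this line, filled up with $*$. Then $M(\psi(X))\ge h+j-1$, and Lemma 2.4 gives $M(\varphi(V_j))\ge h+j$. •

### 3.3. Matching upper bounds

To *eliminate* a coordinate $i$, list its labels $a_1,a_2,\dots$ in order of non-increasing slice size. Then merge $a_2,a_3,\dots$ into $a_1$, one after the other. The collision families are
$$F^{(t)}=F_{i,a_t}\cap\big(F_{i,a_1}\cup\dots\cup F_{i,a_{t-1}}\big),\qquad t\ge2.$$
Therefore
$$M(F)\le\max\Big\{M(F_{-i}),\ 1+\max_tM(F^{(t)})\Big\}, \tag{3}$$
$$|F^{(t)}|\le|F|/t,\qquad \sum_t|F^{(t)}|=|F|-|F_{-i}|. \tag{4}$$

Fix an order of the coordinates. A *run* is a sequence of non-empty families that starts at $F$ and eliminates the coordinates in this order. Each step passes either to the projection or to some $F^{(t)}$. The latter is a *paid step of rank $t$*. By (3), $M(F)$ is at most the largest number of paid steps in a run. All families in a run are subfamilies of projections of $F$.

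Suppose that a run reaches $G$, with paid steps at the set $J$ of coordinates. Induction along the run shows the following.

> (†) For every $g\in G$ and every $J_1\subseteq J$, some vector of $F$ extends $g$ and has the following entries on $J$. At a coordinate whose step has rank $t$, the entry is $a_t$ if the coordinate is in $J_1$, and one of $a_1,\dots,a_{t-1}$ otherwise.

Here $a_1,a_2,\dots$ is the list used in that step.

**Lemma 3.5.** *If $F\ne\emptyset$ and $\mathrm{DS}(F)\le d$ with $d\ge1$, then $M(F)\le\sqrt{20\,d\log|F|}$.*

**Proof** Consider a run with $j$ paid steps. By (4), the product of their ranks is at most $|F|$. In particular, $j\le\log|F|$, which suffices if $j\le20d$.

Otherwise, let $m=\lceil j/2\rceil>10d$, and let $T$ be the $m$-th smallest rank. At least $j/2$ ranks are at least $T$, so $\log T\le(2/j)\log|F|$.

Project the vectors given by (†) to $m$ coordinates of smallest rank. We get at least $2^m$ distinct vectors, with at most $T$ labels in each coordinate. By (F1), $2^m\le(emT/d)^d$. Since $\log(ex)\le x/2$ for $x\ge10$, this implies $m\le2d\log T$. Hence $j^2\le8d\log|F|$. •

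**Lemma 3.6.** *Let $F\subseteq[k]^n$ and $\mathrm{DS}(F)\le d$ with $d\ge2$. Let $j\geq 1$ satisfy $2^j>\Phi(j,d-2)$, and put $N=d(k+1)\Phi(j,d)$. Then*
$$M(F)\le j+1+\sqrt{20\,d\log N}.$$

**Proof** By (3), it suffices to show $M(G)\le1+\sqrt{20d\log N}$ for each family $G$ reached after $j$ paid steps. Let $J$ be the set of coordinates of these steps.

Let $H=G|_S$ for a non-empty set $S$ of coordinates of $G$. Let $\tilde F$ consist of the vectors in $F|_{J\cup S}$ whose $S$-part lies in $H$. By (†), $|\tilde F|\ge2^j|H|$.

Apply (F1) to $\tilde F$. The monomials with at most $d-2$ variables from $J$ span a space of dimension at most $\Phi(j,d-2)\,|H|$ on $\tilde F$. Each other monomial in the spanning set has at most one variable from $S$, so there are at most $\Phi(j,d)(1+k|S|)$ of them. Hence
$$|H|\le\big(2^j-\Phi(j,d-2)\big)|H|\le(k+1)\,\Phi(j,d)\,|S|.$$

By (F2), some $i\in S$ satisfies $|H|-|H_{-i}|\le d|H|/|S|\le N$. Eliminate this coordinate. By (4), every $H^{(t)}$ has at most $N$ vectors. So $M(H^{(t)})\le\sqrt{20d\log N}$ by Lemma 3.5. Since $H_{-i}$ is again a projection of $G$, the claim follows from (3) by induction on $|S|$. •

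**Lemma 3.7.** *If $\mathrm{DS}(F)\le1$, then $M(F)\le1$.*

**Proof** We use induction on the number of pairs (coordinate, occurring label), and may assume $|F|\ge2$.

Suppose that two vectors are neighbors in direction $i$, and merge their labels at $i$. Then $|F''|=1$, since two distinct vectors in $F''$ would give a 4-cycle in a projection to two coordinates. In each projection to $i$ and another coordinate, the merge identifies two vertices that are adjacent to a common vertex. This turns a forest into a forest. So $\mathrm{DS}(F')\le1$, and the inductive hypothesis applies.

If no two vectors are neighbors, eliminate a non-constant coordinate. All $F^{(t)}$ are empty, so $M(F)\le M(F_{-i})\le1$. •

We can now state the main result.

**Theorem 3.8.** *Let $M^*(d,k)$ be the largest merge dimension of a family $F\subseteq[k]^n$ with $\mathrm{DS}(F)\le d$, over all $n$.*

1. *$M^*(1,k)=1$ for all $k\ge1$.*
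2. *For every fixed $d\ge2$, as $k\to\infty$,*
$$M^*(d,k)=(d-2)\log k+\Theta\big(\sqrt{\log k}\big).$$
3. *For every fixed $d\ge2$, as $N\to\infty$, the largest merge dimension of a family with at most $N$ vectors and DS-dimension at most $d$ is $\Theta(\sqrt{\log N})$.*

*The implied constants may depend on $d$.*

**Proof** Part 1 follows from Lemma 3.7 and (1). Part 3 follows from Lemmas 3.1 and 3.5.

For the upper bound in part 2, note that $\Phi(j,d-2)\le(jk+1)^{d-2}$. So Lemma 3.6 applies with $j=(d-2)\log k+O(\log\log k)$, and then $\log N=O(\log k)$.

For the lower bound, choose $r=\Omega(\sqrt{\log k})$ such that the family $W$ of Lemma 3.1 has at most $k/4$ labels. Put $s=\lfloor\log k\rfloor-1$. Apply Corollary 3.3 with $|Y|=2^s\le k/2$, and then apply Lemma 3.4 for $\delta=2,\dots,d-1$. The resulting family has DS-dimension at most $d$ and merge dimension at least $r+(d-2)s$. It uses at most $3k/4+1+(d-2)s$ labels, which is at most $k$ for large $k$. •

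## A. Reordering the Labels

The density does not depend on the order of the labels, but the bound of [13] does. One may therefore optimize that bound over all orders, separately in each coordinate. In the worst case, this does not change the leading term.

**Proposition A.1.** *Fix $d\ge2$. For every $k\ge3$, there are $n$ and $F\subseteq[k]^n$ with $\mathrm{DS}(F)\le d$ such that, for all orders of the labels in the $n$ coordinates,*
$$\min\{\text{GP-dim}(F),\text{GP-dim}'(F)\}\ge d\lfloor\log(k-1)\rfloor.$$
*Conversely, for every $F\subseteq[k]^n$ with $\mathrm{DS}(F)\le d$, both dimensions are at most $d\log k+O(\log\log k)$.*

**Proof** A shattered set of $m\ge d$ coordinates carries at least $2^m$ patterns. So (F1) gives $2^m\le(emk/d)^d$, which implies the upper bound.

For the lower bound, let $s=\lfloor\log(k-1)\rfloor$ and $m=ds$, and let $T$ be a set of $2^s+1$ labels. Fix $\theta\in T^m$. In each coordinate $x$, index the labels of $T\setminus\{\theta_x\}$ by $\{0,1\}^s$.

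Split the coordinates into $d$ blocks of size $s$. On each block take a Cantor class: for every binary pattern $u$ on the block, it contains the vector whose entry at $x$ is $\theta_x$ if $u_x=1$, and the label indexed by $u$ otherwise. A label other than $\theta_x$ occurs at $x$ in at most one vector, so this class has DS-dimension at most 1.

Let $G_\theta$ be the product of the $d$ classes. A pseudo-cube of dimension $d+1$ in a projection of $G_\theta$ would have two coordinates in one block. Fixing its other coordinates would give a cycle in that block. Hence $\mathrm{DS}(G_\theta)\le d$.

Glue the families $G_\theta$ as in Lemma 3.2. The result has at most $k+1$ labels and DS-dimension at most $d$. Given the orders, let $\omega(i)$ be the largest element of $T$ in coordinate $i$. The line that carries $G_{\omega|_L}$ witnesses GP-dim$(F)\ge m$. Taking smallest elements instead gives GP-dim$'(F)\ge m$. •
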